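# Rooted trees and the critical exponents of weak learnability in multi-index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-index model the label depends on a $d$-dimensional Gaussian input through a few hidden directions, and learning some of them can unlock others. The theory of this *grand staircase* says which directions can be learned from $n=\alpha d$ samples. We ask how much is learned about each direction when learning begins. The answer is a power law whose exponent is an integer read off a rooted tree. (i) For every output channel, the Bayes-optimal overlap along a direction is of order $(n/d)^w$ for small $n/d$, up to a finite-size floor, where $w$ is the number of nodes of the smallest tree reaching that direction. The direction becomes visible at $n\asymp d^{1-1/w}$, both statistically and in linear time. (ii) For a generic binary label the exponents are universal: they are $1,2,3,3,4,4,4,4,5,\dots$, the sizes of the rooted trees. (iii) At a threshold $\alpha_c>0$, a cubic form governs the order of the transition. The transition is continuous for every even link, and its exponents count the leaves of the trees.

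## 1 Introduction

Multi-index models are a standard setting for studying how features are learned from data. One observes $n$ independent pairs

$$x_i\sim\mathcal N(0,I_d/d),\qquad y_i\sim P(\cdot\mid Wx_i),\tag{1}$$

where $W\in\mathbb R^{p\times d}$ has independent standard Gaussian entries and $p$ is fixed. The channel $P$ is known. It may be a deterministic link $y=g(Wx)$.

Troiani et al. (2024) classified the directions of $\mathbb R^p$ through the state evolution of approximate message passing (AMP) at $n=\alpha d$. *Trivial* directions are learned for every $\alpha>0$. If there are none, *easy* directions appear at a threshold $\alpha_c>0$. Further directions may be *trivially coupled* to those already learned, and then they follow with no threshold of their own.

This classification does not distinguish a trivial direction from one at the end of a long chain of couplings. It is natural to ask whether the staircase is still visible in the size of the overlaps. *At what rate does each direction emerge?* Our **main contributions** are:

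- We attach an integer $w(v)$ to each direction and show that its Bayes-optimal overlap is asymptotic to an explicit constant times $(n/d)^{w(v)}$, down to a finite-size floor. The bounds hold at finite $n$ and $d$, with no assumption on the channel. State evolution has the same exponent and constant (Theorem 3.1).
- We show that the trivial phase contains a sequence of sublinear sample complexities $d^{1/2},d^{2/3},d^{3/4},\dots$. The lower bounds are information-theoretic, and a linear-time estimator matches them (Theorem 3.2).
- We determine the exponents of a generic binary classification problem. Exponents above one are unavoidable there (Theorem 3.3).
- For $\alpha_c>0$ we give a criterion for the order of the transition and find all its exponents in the continuous case (Theorems 4.1 and 4.2). Every even link falls in this case (Corollary 4.3).

**Further related work —** Replica formulas give the Bayes-optimal overlap at fixed $\alpha$ under regularity assumptions (Aubin et al., 2018; Barbier et al., 2019). Their additive $o(1)$ error hides the regime $n=o(d)$. The generative leap (Damian et al., 2025) governs the efficient sample complexity of reaching a *constant* overlap, which is $\Theta(d)$ for all directions of finite exponent here. Spectral methods at $\alpha_c$ are studied by Kovačević et al. (2025), Defilippis et al. (2025) and Krzakala et al. (2026). Defilippis et al. (2026) study how thresholds scale with noise and width.

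The onset of learning for a single direction is a classical subject in statistical physics (Reimann and Van den Broeck, 1996). The closest precedent for Theorem 4.1 is the third-moment criterion of Lesieur et al. (2017) in low-rank matrix estimation.

Our proofs use the cavity method (Talagrand, 2011). Tree polynomials are known to describe AMP (Montanari and Wein, 2022), and Kong and Valiant (2018) use chains of samples to estimate scalar functionals of a linear model from $o(d)$ observations. For binary labels our trees are the elementary differentials of Runge–Kutta theory, and Theorem 3.3 adapts the classical proof of their independence (Butcher, 2008).

## 2 Settings and definitions

We write $\|\cdot\|$ for the Euclidean norm of vectors, matrices and tensors, and $A[u_1,\dots,u_k]$ for the contraction of the first $k$ legs of $A$. The notation $X=(1\pm\eta)X'\pm\delta$ means $|X-X'|\le\eta X'+\delta$. For symmetric matrices, it means that this holds for the quadratic forms at every unit vector. Constants never depend on $n$, $d$ or $\alpha$.

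Let $\mathcal D_n$ be the data (1). The Bayes-optimal overlap is

$$M_{n,d}=\tfrac1d\,\mathbb E\big[\hat W\hat W^\top\big],\qquad \hat W=\mathbb E[W\mid\mathcal D_n].$$

For $0\preceq M\prec I$, draw $\omega\sim\mathcal N(0,M)$, then $z\sim\mathcal N(\omega,I-M)$, then $y\sim P(\cdot\mid z)$. Set

$$g_{\rm out}=\mathbb E[(I-M)^{-1}(z-\omega)\mid y,\omega],\qquad \mathcal J(M)=\mathbb E[g_{\rm out}g_{\rm out}^\top].$$

State evolution with side information of signal-to-noise ratio $\lambda>0$ is

$$M^0=0,\qquad M^{t+1}=S^t(I+S^t)^{-1},\qquad S^t=\lambda I+\alpha\mathcal J(M^t).\tag{2}$$

By Lemma A.3 the iterates increase with $t$, $\lambda$ and $\alpha$. We define $M_\alpha=\lim_{\lambda\downarrow0}\lim_{t\to\infty}M^t$. Our statements about $M_\alpha$ concern the recursion (2) and hold for arbitrary channels. AMP follows this recursion under the regularity assumption of Troiani et al. (2024).

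Let $Z\sim\mathcal N(0,I_p)$ and $Y\sim P(\cdot\mid Z)$. With $\mathrm{He}_k$ the Hermite tensor of order $k$, put

$$\zeta_k=\mathbb E[\mathrm{He}_k(Z)\mid Y],\qquad G=\zeta_2=\mathbb E[ZZ^\top-I\mid Y].$$

For $k\ge0$ define the multilinear maps

$$\mathcal F_k(M_1,\dots,M_k)_{ab}=\frac1{k!}\,\mathbb E\big\langle\zeta_{k+1}[e_a],(M_1\otimes\dots\otimes M_k)\,\zeta_{k+1}[e_b]\big\rangle,$$

and write $\mathcal F_k(M)$ when all arguments equal $M$. On positive semidefinite arguments these maps are positive and monotone. The range of $\mathcal F_0=\mathbb E[\zeta_1\zeta_1^\top]$ is the trivial subspace. When it is zero, $1/\alpha_c$ is the largest eigenvalue of the self-adjoint operator $\mathcal F_1(M)=\mathbb E[GMG]$ on symmetric matrices.

**Definition 1 (Trees).** A *label tensor* of order $k$ is a tensor $\mathbb E[t(Y)\mathrm{He}_k(Z)]$ with $t$ bounded and measurable. A *decorated tree* is a finite rooted tree in which each node with $k\ge0$ children carries a label tensor $A$ of order $k+1$. The node outputs $A[u_1,\dots,u_k]\in\mathbb R^p$, where the $u_j$ are the outputs of its children. The output of the tree is that of its root.

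**Definition 2 (Node exponent).** For $v\in\mathbb R^p$, let $w(v)\in\{1,2,\dots,\infty\}$ be the least number of nodes of a decorated tree whose output is not orthogonal to $v$. Let $U_s$ be the span of the outputs of trees with at most $s$ nodes. The *exponents of the channel* are $w_j=\inf\{s:\dim U_s\ge j\}$ for $j\le p$.

## 3 The trivial phase ($\alpha_c=0$)

Let $\mathsf M(\alpha)=\sum_{s\ge1}\alpha^s\mathsf M_s$ be the formal solution of $\mathsf M=\alpha\sum_k\mathcal F_k(\mathsf M)$. Explicitly,

$$\mathsf M_1=\mathcal F_0,\qquad \mathsf M_s=\sum_{k\ge1}\ \sum_{s_1+\dots+s_k=s-1}\mathcal F_k(\mathsf M_{s_1},\dots,\mathsf M_{s_k}).$$

For $M_j\succeq0$, the number $v^\top\mathcal F_k(M_1,\dots,M_k)v$ vanishes exactly when $\zeta_{k+1}[v,u_1,\dots,u_k]=0$ almost surely for all $u_j\in\operatorname{ran}M_j$. Hence

$$\operatorname{ran}\mathcal F_k(M_1,\dots,M_k)=\operatorname{span}\{A[u_1,\dots,u_k]:\ A\text{ a label tensor},\ u_j\in\operatorname{ran}M_j\}.\tag{3}$$

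By induction, $\mathsf M_s\succeq0$ and its range is spanned by the outputs of trees with exactly $s$ nodes.

**Theorem 3.1.** *For every channel, $N\ge1$ and $\eta>0$, there are $C,\alpha_0>0$ such that for $\alpha\le\alpha_0$,*

$$M_\alpha=(1\pm\eta)\sum_{s\le N}\alpha^s\mathsf M_s\ \pm\ C\alpha^{N+1}.$$

*Moreover, for all $n,d\ge1$ with $\alpha=n/d\le\alpha_0$,*

$$M_{n,d}=(1\pm\eta)\sum_{s\le N}\alpha^s\mathsf M_s\ \pm\ C\Big(\alpha^{N+1}+\frac\alpha d\Big).$$

The sum is not the Taylor series of $M_\alpha$, but it gives the leading term in every direction. If $w=w(v)<\infty$, then as $\alpha\to0$,

$$v^\top M_\alpha v\sim(v^\top\mathsf M_wv)\,\alpha^w.$$

The same holds for $M_{n,d}$ provided $d\alpha^{w-1}\to\infty$.

The theorem also gives the spectrum. Take $N=w_j<\infty$. The sum dominates $\alpha^{w_j}$ times a fixed matrix of rank at least $j$, and it is $O(\alpha^{w_j})$ on $U_{w_j-1}^\perp$. By the min-max principle, the $j$-th largest eigenvalue of $M_\alpha$ is $\Theta(\alpha^{w_j})$.

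The exponents translate into sample complexities. For a unit vector $v$, let $u^\star=W^\top v\in\mathbb R^d$. A unit vector chosen without the data has a standard normal inner product with $u^\star$.

**Theorem 3.2.** *Let $w\ge1$ be an integer, $d\to\infty$ and $n=o(d)$.*

*(i) If $w(v)\ge w$ and $n\ll d^{1-1/w}$, then every unit-norm estimator $\hat u$ satisfies $\mathbb E\langle\hat u,u^\star\rangle\to0$.*

*(ii) If $w(v)=w$ and $n\gg d^{1-1/w}$, then a unit-norm estimator computable in $O(nd)$ operations satisfies, for some $c>0$,*

$$\langle\hat u,u^\star\rangle=(c+o_{\mathbb P}(1))\sqrt{d\,(n/d)^w}\longrightarrow\infty.$$

One might expect large exponents to require fine tuning. In classification they are forced.

**Theorem 3.3.** *List the unlabelled rooted trees $\tau_1,\tau_2,\dots$ by nondecreasing size. If the label takes two values, then $w_j\ge|\tau_j|$ for all $j\le p$. Equality holds for all $j$ outside the zero set of a nonzero polynomial in the Hermite coefficients of $z\mapsto P(y=1\mid z)$.*

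There are $1,1,2,4,9,20,\dots$ rooted trees of sizes $1,2,3,4,5,6,\dots$. For a generic binary label, the eigenvalues of $M_\alpha$ therefore have orders

$$\alpha,\quad\alpha^2,\quad\alpha^3,\alpha^3,\quad\alpha^4,\alpha^4,\alpha^4,\alpha^4,\quad\alpha^5,\dots$$

By Otter's (1948) count of trees, $w_p\sim\log p/\log 2.955\ldots$ for large $p$.

Here are three examples with $y=\pm1$ and $s_j=\operatorname{sign}z_j$, derived in Appendix C.

1. For $y=\operatorname{sign}(z_1+z_1z_2)$, we have $w(e_1)=1$ and $w(e_2)=2$. The second direction appears at $n\asymp\sqrt d$.
2. Let $\mathbb E[y\mid z]=\frac12(s_1+h(z_1)s_2)$, where $|h|\le1$ and the first nonzero Hermite coefficient of $h$ has degree $w-1\ge1$. Then $w(e_2)=w$, so every exponent occurs with two indices.
3. For the noisy staircase $\mathbb E[y\mid z]=\frac1p(s_1+s_1s_2+\dots+s_1\cdots s_p)$, we have $w(e_j)=2^{j-1}$.

**Remarks on gradient descent —** The upper bounds on the overlap apply to every estimator, including the neurons of a network trained by any method. Allowing a sign error does not improve the exponent in the proportional regime. Appendix B.2 shows that every unit-norm estimator has

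$$\tfrac1d\,\mathbb E\langle\hat u,u^\star\rangle^2\le C\big(\alpha^{w}+\sqrt n/d\big)\qquad\text{if }w(v)\ge w,\ \alpha\le\alpha_0.\tag{4}$$

## 4 The transition ($\alpha_c>0$)

Assume now that $\zeta_1=0$ and that $G$ is not almost surely zero, so that $0<\alpha_c<\infty$. Below $\alpha_c$ the zero overlap is stable. We study the limit $\epsilon=\alpha/\alpha_c-1\downarrow0$.

Let $\mathcal K$ be the top eigenspace of $\mathcal F_1$. The *critical subspace* $E_c\subseteq\mathbb R^p$ is the sum of the ranges of the matrices in $\mathcal K$.

Call an orthogonal matrix $O$ a *symmetry* if $\mathcal J(OMO^\top)=O\mathcal J(M)O^\top$ for all $M$. This holds whenever $O$ preserves the channel up to renaming the labels. Call a matrix *invariant* if it commutes with all symmetries. The *critical cone* $\mathcal C$ consists of the nonzero invariant positive semidefinite matrices in $\mathcal K$. Finally, define

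$$\kappa(M)=\frac{\operatorname{tr}M^3}{\alpha_c}+\mathbb E\operatorname{tr}(GM)^3-\frac12\,\mathbb E\langle\zeta_3,M^{\otimes3}\zeta_3\rangle.$$

**Theorem 4.1 (Order of the transition).**

*(i) If $\kappa>0$ on $\mathcal C$, then $\|M_\alpha\|=\Theta(\alpha-\alpha_c)$. If moreover $\mathcal C$ is the ray spanned by $K$, then*

$$M_\alpha=(\alpha-\alpha_c)\,\frac{\|K\|^2}{\alpha_c^2\,\kappa(K)}\,K+o(\alpha-\alpha_c).$$

*(ii) If $\kappa<0$ on $\mathcal C$, then $\lim_{\alpha\downarrow\alpha_c}M_\alpha\neq0$.*

In Section 3 each node of a tree cost a factor $\alpha$. At $\alpha_c$ this factor is of order one, and the small quantity is the overlap entering at the leaves.

**Definition 3 (Leaf exponent).** Modify Definition 1 so that each leaf outputs an arbitrary vector of $E_c$. Let $\nu(v)$ be the least number of leaves of such a tree whose output is not orthogonal to $v$. Let $P_s$ be the orthogonal projector onto the span of the outputs of trees with at most $s$ leaves.

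**Theorem 4.2 (Critical exponents).** *Suppose that $\kappa>0$ on $\mathcal C$. For every $N$ there are $c,C>0$ such that, for small $\epsilon>0$,*

$$c\sum_{s\le N}\epsilon^sP_s-C\epsilon^{N+1}I\ \preceq\ M_\alpha\ \preceq\ C\sum_{s\le N}\epsilon^sP_s+C\epsilon^{N+1}I.$$

*In particular, $v^\top M_\alpha v=\Theta\big((\alpha-\alpha_c)^{\nu(v)}\big)$ whenever $\nu(v)<\infty$.*

**Corollary 4.3.** *If $\zeta_3$ vanishes on $E_c^{\otimes3}$, then on $\mathcal C$,*

$$\kappa(M)\ge\frac{\|M\|^4}{\alpha_c^2\operatorname{tr}M}>0.$$

*In particular, every even channel with $\alpha_c<\infty$ has a continuous transition with linear onset, and all its finite leaf exponents are odd.*

The following examples are derived in Appendix C.

1. For phase retrieval, $M_\alpha\sim\frac25(\alpha-\frac12)$. For $\operatorname{sign}(z_1z_2)$, $M_\alpha\sim(4\alpha/\pi^2-1)I$.
2. For $z_1^2+\dots+z_{p-1}^2+\operatorname{sign}(z_1\cdots z_p)$ with $p\ge3$, the last direction has overlap $\Theta((\alpha-\alpha_c)^{p-1})$. The case $p=3$ is the example of trivial coupling in Troiani et al. (2024).
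3. Take $p=1$ and $y=\pm1$, with $c_k=\mathbb E[Y\mathrm{He}_k(Z)]$ satisfying $c_0=c_1=0\ne c_2$. The transition is continuous if $c_3^2<2c_2^2$ and discontinuous if $c_3^2>2c_2^2$.

**Final remarks —** Section 4 treats the first transition of state evolution. It does not cover later thresholds of the grand staircase, or the cases where $\kappa$ vanishes somewhere on $\mathcal C$. Continuity at $\alpha_c$ does not exclude an earlier information-theoretic transition. In Section 3, the threshold $d^{1-1/w}$ concerns signed correlation. For unsigned correlation we prove only (4).

# Supplemental material

## A Expansion of the output channel

When little is known about $z$, its unknown Gaussian part smooths the channel. This is why we need no regularity assumption.

For symmetric $M$, define symmetric tensors $\mathrm{He}^M_k(\omega)$ by

$$e^{\langle u,\omega\rangle-u^\top Mu/2}=\sum_k\frac1{k!}\langle\mathrm{He}^M_k(\omega),u^{\otimes k}\rangle,$$

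so that $\mathrm{He}_k=\mathrm{He}_k^I$. Let $\omega,\omega'$ be jointly centred Gaussian, with covariances $Q,Q'$ and $\mathbb E[\omega\omega'^\top]=R$. Multiplying generating functions gives, for symmetric tensors $A,B$,

$$\mathbb E\big[\langle A,\mathrm{He}^Q_k(\omega)\rangle\langle B,\mathrm{He}^{Q'}_l(\omega')\rangle\big]=\delta_{kl}\,k!\,\langle A,R^{\otimes k}B\rangle.\tag{5}$$

For $-I\prec M\prec I$, let $\Lambda$ be the density of $\mathcal N(\omega,I-M)$ with respect to $\mathcal N(0,I)$. Put

$$L=\mathbb E[\Lambda(Z)\mid Y=y],\qquad\nabla L=\mathbb E[\nabla_\omega\Lambda(Z)\mid Y=y].$$

When $z\sim\mathcal N(\omega,I-M)$, the label has density $L>0$ with respect to the law of $Y$, and $\nabla L/L=g_{\rm out}$. We write $\mathbb P_0$ for the law under which $y$ is distributed as $Y$, independently of all other variables.

**Lemma A.1.** *We have*

$$L=\sum_{k\ge0}\frac{\langle\zeta_k,\mathrm{He}^M_k(\omega)\rangle}{k!},\qquad\partial_aL=\sum_{k\ge0}\frac{\langle\zeta_{k+1}[e_a],\mathrm{He}^M_k(\omega)\rangle}{k!}.$$

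*Suppose that $\pm M\preceq\theta I$ and that $\omega$ is centred Gaussian with covariance at most $\theta I$. Then for $q\ge2$, the $k$-th term of either series has $L^q(\mathbb P_0)$ norm at most $C_q(C_q\theta)^{k/2}$.*

*Proof.* Both $\Lambda$ and $\nabla_\omega\Lambda$ are square integrable. By the generating function, the mean of $\mathrm{He}_k(z)$ under $\mathcal N(\omega,I-M)$ is $\mathrm{He}^M_k(\omega)$. This gives the Hermite expansion of $\Lambda$, and differentiating its coefficients gives that of $\nabla_\omega\Lambda$. Conditioning on $Y$ yields the two series.

For a fixed tensor $B$, Jensen's inequality and hypercontractivity give $\|\langle\zeta_k,B\rangle\|_{L^q}\le q^{k/2}\sqrt{k!}\,\|B\|$. Also

$$\mathrm{He}^M_k(\omega)=\mathbb E_\xi\big(\omega+\sqrt{-M}\,\xi\big)^{\otimes k},$$

with $\xi$ standard Gaussian and a complex square root. Its norm is therefore at most $(4\theta(p+kq))^{k/2}$ in $L^q$. The claim follows from $k^k\le e^kk!$. ∎

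**Lemma A.2.** *Let $M,\omega,\theta$ be as in Lemma A.1. Let $f=(f_1,\dots,f_p)$ be random vectors in a Euclidean space with $\mathbb E\|f\|^8\le1$, and let $\mathcal G$ be a σ-field. Suppose that, given $(\omega,f,\mathcal G)$, we have $z\sim\mathcal N(\omega,I-M)$ and $y\sim P(\cdot\mid z)$. Put $h=(I-M)^{-1}(z-\omega)$. For each $\eta\in(0,1)$ and $N\ge1$, and all sufficiently small $\theta$,*

$$\mathbb E\Big\|\mathbb E\Big[\sum_ah_af_a\,\Big|\,\mathcal G,y\Big]\Big\|^2=(1\pm\eta)\,\mathbb E_0\Big\|\mathbb E_0\Big[\sum_a\partial_aL\,f_a\,\Big|\,\mathcal G,y\Big]\Big\|^2\pm C\theta^N.$$

*The constants depend only on $p,\eta,N$.*

*Proof.* Let $\mathcal A$ be the conditional expectation on the right, and let $\mathcal Z=\mathbb E_0[L\mid\mathcal G,y]$. By Bayes' rule, the conditional expectation on the left is $\mathcal A/\mathcal Z$. The left side is thus $\mathbb E_0[\|\mathcal A\|^2/\mathcal Z]$.

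Outside $\mathcal B=\{|\mathcal Z-1|>\eta/2\}$, we have $|1/\mathcal Z-1|\le\eta$. Lemma A.1 and Jensen's inequality give $\|\mathcal Z-1\|_{L^{8N}(\mathbb P_0)}\le C\sqrt\theta$. Hence

$$\mathbb P_0(\mathcal B)\le C\theta^{4N},\qquad\mathbb P(\mathcal B)=\mathbb E_0[\mathcal Z1_{\mathcal B}]\le C\theta^{2N}.$$

By Jensen's and Hölder's inequalities, $\mathbb E\|\mathcal A/\mathcal Z\|^4$ and $\mathbb E_0\|\mathcal A\|^4$ are bounded. By Cauchy–Schwarz, $\mathcal B$ contributes $O(\theta^N)$ to each side. ∎

**Lemma A.3.** *The map $\mathcal J$ is monotone, is continuous near $0$, and satisfies $\mathcal J(M)\preceq(I-M)^{-1}$. For each $\eta,N$ and small $M\succeq0$,*

$$\mathcal J(M)=(1\pm\eta)\sum_{k<N}\mathcal F_k(M)\pm C\|M\|^N.\tag{6}$$

*If $\zeta_1=0$, then also*

$$\mathcal J(M)=\mathcal F_1(M)+\mathcal F_2(M)-\mathbb E[GMGMG]+O(\|M\|^{5/2}),\tag{7}$$

$$\mathcal J(M)\succeq\mathcal F_1(M)-\mathbb E[GMGMG].\tag{8}$$

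*Proof.* Let $h=(I-M)^{-1}(z-\omega)$. Jensen's inequality gives $\mathcal J(M)\preceq\mathbb E[hh^\top]=(I-M)^{-1}$.

For $M'\preceq M$, write $\omega$ as $\omega'$ plus an independent Gaussian, and define $h'$ from $M',\omega'$. Gaussian conditioning gives $\mathbb E[h\mid z,\omega']=h'$. Hence $\mathbb E[h'\mid y,\omega']=\mathbb E[g_{\rm out}\mid y,\omega']$, and Jensen's inequality gives monotonicity.

Next, $\mathcal J(M)=\mathbb E_0[\nabla L\nabla L^\top/L]$. With $\omega=M^{1/2}\xi$, Lemma A.1 shows that the integrand is continuous in probability as a function of small $M$. Its norm $L\|g_{\rm out}\|^2$ is bounded in $L^{4/3}(\mathbb P_0)$ by Hölder's inequality. So $\mathcal J$ is continuous near $0$.

By (5), $\mathbb E_0[\nabla L\nabla L^\top]=\sum_k\mathcal F_k(M)$, and the terms with $k\ge N$ sum to $O(\|M\|^N)$. Lemma A.2 with constant $f$ and $\mathcal G=\sigma(\omega)$ gives (6).

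Now let $\zeta_1=0$ and $\theta=\|M\|$. In every $L^q(\mathbb P_0)$,

$$\nabla L=G\omega+O(\theta),\qquad L-1=\tfrac12\langle G,\omega\omega^\top-M\rangle+O(\theta^{3/2}).$$

Insert $1/L=1-(L-1)+(L-1)^2/L$ into the formula for $\mathcal J$. The first two terms give the right side of (7). The third contributes $O(\theta^3)$ on $\{L\ge\frac12\}$. On the complement it contributes at most $\mathbb E[\|g_{\rm out}\|^21_{L<1/2}]$, which is $O(\theta^3)$ as in Lemma A.2.

For (8), take $\psi=v^\top G\omega$ in the inequality $(\partial_vL)^2/L\ge2\psi\,\partial_vL-L\psi^2$. By (5),

$$\mathbb E_0[\psi\,\partial_vL]=v^\top\mathcal F_1(M)v,\qquad\mathbb E_0[L\psi^2]=v^\top\big(\mathcal F_1(M)+\mathbb E[GMGMG]\big)v.\qquad∎$$

By continuity, whenever $M_\alpha$ is sufficiently small it satisfies

$$M_\alpha(I-M_\alpha)^{-1}=\alpha\mathcal J(M_\alpha).\tag{9}$$

## B Proofs of the main results

### B.1 Proof of Theorem 3.1

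Let $\Pi_n$ project onto the span of $x_1,\dots,x_n$, and let $\bar W_n=W\Pi_n$. Given the covariates, $W-\bar W_n$ is centred and independent of $\bar W_n$ and the labels. For $\phi\in(\mathbb R^p)^{\otimes k}$ define

$$q_n(\phi)=d^{-k}\,\mathbb E\big\|\mathbb E[(\bar W_n^\top)^{\otimes k}\phi\mid\mathcal D_n]\big\|^2=\mathbb E\langle\phi,R_n^{\otimes k}\phi\rangle.$$

Here $R_n=\bar W_n\bar W_n'^\top/d$ is the overlap of two independent posterior samples. For a vector $v$ we have $q_n(v)=v^\top M_{n,d}v$. Write $A\star\phi=\sum_aA[e_a]\otimes\phi[e_a]$.

**Lemma B.1.** *Fix $k\ge1$, $N\ge2$ and $\eta>0$. For $1\le n\le\alpha_0d$ and all $\phi$ of order $k$,*

$$q_n(\phi)=(1\pm\eta)\,\alpha\sum_{j<N}\frac{\mathbb E_Y\,q_{n-1}(\zeta_{j+1}\star\phi)}{j!}\ \pm\ C\alpha\Big(\alpha^N+\frac1d\Big)\|\phi\|^2.$$

*Proof.* Take $\|\phi\|=1$. For nonnegative quantities, write $X\approx X'$ if for every $\eta>0$ there are $C,\alpha_0$ such that $X=(1\pm\eta)X'\pm C(\alpha^N+1/d)$, uniformly in $\phi$ and $n\le\alpha_0d$. This relation is transitive. It holds between the squared $L^2$ norms of two random vectors whose squared $L^2$ distance is $O(\alpha^N+1/d)$.

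*Step 1: reduction to one sample.* Let $\tilde x_i$ be the normalised component of $x_i$ orthogonal to the other covariates. These vectors form the normalised dual basis of $x_1,\dots,x_n$.

With probability at least $1-2e^{-dt^2/2}$, all singular values of the design lie within $\sqrt\alpha+t$ of $1$. Taking $t$ and $\alpha_0$ small, on this event

$$\|u\|^2=(1\pm\eta)\sum_i\langle u,\tilde x_i\rangle^2\qquad\text{for all }u\in\operatorname{ran}\Pi_n.$$

The complementary event contributes an exponentially small amount, by Cauchy–Schwarz.

Apply this to the first leg of the tensor in $q_n(\phi)$, and use exchangeability of the samples. With $\xi=W\tilde x_n$ and $f^{(n)}_a=d^{-(k-1)/2}(\bar W_n^\top)^{\otimes(k-1)}\phi[e_a]$, we obtain

$$\frac{q_n(\phi)}\alpha\approx\mathbb E\Big\|\mathbb E\Big[\sum_a\xi_af^{(n)}_a\,\Big|\,\mathcal D_n\Big]\Big\|^2.$$

Since $\bar W_n=\bar W_{n-1}+\xi\tilde x_n^\top$, the difference $f^{(n)}-f^{(n-1)}$ is $O(d^{-1/2})$ in every $L^q$. We may therefore replace $f^{(n)}$ by $f=f^{(n-1)}$.

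*Step 2: removal of the last label.* Condition on all covariates. Put $\sigma=\langle x_n,\tilde x_n\rangle$ and $\omega=\bar W_{n-1}x_n$, so that $Wx_n=\omega+\sigma\xi$. The vector $\xi$ is standard Gaussian and independent of $\bar W_{n-1}$ and $y_1,\dots,y_{n-1}$. The conditional moments of $f$ are bounded. Lemma A.2 therefore applies, with $\mathcal G$ generated by $y_1,\dots,y_{n-1}$ and

$$M=(1-\sigma^2)I,\qquad h=\xi/\sigma,\qquad\theta=\max\big(\|\Pi_{n-1}x_n\|^2,\,|1-\sigma^2|\big).$$

The variables $d\|\Pi_{n-1}x_n\|^2$ and $d\sigma^2$ are chi-square with $n-1$ and $d-n+1$ degrees of freedom. Hence $\mathbb E\theta^N=O(\alpha^N+1/d)$. Also, $\theta$ exceeds a given small constant with exponentially small probability once $\alpha_0$ is small.

On the event that $\theta$ is small, apply Lemma A.2, absorb the factor $\sigma^2$, and truncate $\partial_aL$ by Lemma A.1. The truncated expression has bounded moments, so the restriction to this event can then be dropped. Averaging over the covariates gives

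$$\frac{q_n(\phi)}\alpha\approx\mathbb E_0\Big\|\mathbb E_0\Big[\sum_a\sum_{j<N}\frac{\langle\zeta_{j+1}[e_a],\mathrm{He}^M_j(\omega)\rangle}{j!}\,f_a\,\Big|\,\mathcal D_{n-1},x_n,y_n\Big]\Big\|^2.$$

*Step 3: averaging over the last covariate.* Let $Q=\bar W_{n-1}\bar W_{n-1}^\top/d$. Both $Q$ and $M$ equal $\frac{n-1}dI+O(d^{-1/2})$ in every $L^q$. Since $\mathrm{He}^M_j(\omega)$ is a polynomial in $(\omega,M)$, we may replace $M$ by $Q$.

The inner expectation is over the posterior given $\mathcal D_{n-1}$, which does not involve $x_n$ or $y_n$. Write its square using two posterior samples. For fixed samples, as $x_n$ varies, $\omega$ and $\omega'$ are jointly Gaussian with covariances $Q,Q'$ and cross-covariance $R=R_{n-1}$. By (5), the expression becomes

$$\sum_{j<N}\frac1{j!}\,\mathbb E\sum_{a,b}\big\langle\zeta_{j+1}[e_a],R^{\otimes j}\zeta_{j+1}[e_b]\big\rangle\,\big\langle\phi[e_a],R^{\otimes(k-1)}\phi[e_b]\big\rangle.$$

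This equals $\sum_{j<N}\mathbb E_Y\,q_{n-1}(\zeta_{j+1}\star\phi)/j!$. ∎

Let $Q_s(\phi)$ be the formal series $\langle\phi,\mathsf M(\alpha)^{\otimes k}\phi\rangle$ truncated after $\alpha^s$. Its coefficients are nonnegative. For $k,s\ge1$, substituting the equation for $\mathsf M$ in the first tensor factor gives

$$Q_s(\phi)=\alpha\sum_{j\le s}\frac{\mathbb E_Y\,Q_{s-1}(\zeta_{j+1}\star\phi)}{j!}.\tag{10}$$

We claim that, for every $s$, $k$ and $\eta$, and small $\alpha$,

$$q_n(\phi)=(1\pm\eta)\,Q_s(\phi)\pm C(\alpha^{s+1}+\alpha/d)\,\|\phi\|^2.\tag{11}$$

This is exact for $k=0$ or $n=0$. For $s=0$ and $k\ge1$, it follows from $q_n(\phi)\le C\alpha^k\|\phi\|^2$, a consequence of Jensen's inequality.

To pass from $s-1$ to $s$, apply Lemma B.1 with $N=s+1$, and use the induction hypothesis for $q_{n-1}$. Replacing $(n-1)/d$ by $\alpha$ in $Q_{s-1}$ costs $O(1/d)$. All these errors are multiplied by $\alpha$, so (10) gives (11). The case $k=1$ is the statement about $M_{n,d}$.

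For state evolution, $\mathcal J(M)\preceq(I-M)^{-1}$ gives $M^t\preceq(\alpha+\lambda)I$ by induction, whenever $\alpha+\lambda<1$. Thus $M_\alpha\preceq\alpha I$. By (6) and (9),

$$M_\alpha=(1\pm\eta)\,\alpha\sum_{j<N}\mathcal F_j(M_\alpha)\pm C\alpha^{N+1}.$$

Pair this with the positive semidefinite matrix whose entries are $\langle\phi[e_a],M_\alpha^{\otimes(k-1)}\phi[e_b]\rangle$. It follows that $q(\phi)=\langle\phi,M_\alpha^{\otimes k}\phi\rangle$ satisfies the recursion of Lemma B.1 without the term $1/d$. The same induction completes the proof. ∎

### B.2 Proof of Theorem 3.2 and of (4)

By Cauchy–Schwarz and Theorem 3.1,

$$|\mathbb E\langle\hat u,u^\star\rangle|^2\le d\,v^\top M_{n,d}v\le C(d\alpha^w+\alpha).$$

This proves (i). For (4), split $u^\star$ into $\bar W_n^\top v$ and its conditionally independent Gaussian complement. This gives $\mathbb E\langle\hat u,u^\star\rangle^2\le1+d\,q_n(v\otimes v)^{1/2}$. By (11), $q_n(v\otimes v)\le C(\alpha^{2w}+\alpha/d)$, and (4) follows.

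For (ii), fix a decorated tree with $w$ nodes whose output has positive inner product with $v$. Normalise the function $t$ at each node so that $\mathbb E\,t(Y)^2=1$. Give each node its own batch of $m=\lfloor n/w\rfloor$ samples, and process children before parents.

Write $g_i=\sqrt d\,x_i$. A node whose children returned $\hat u_1,\dots,\hat u_k$ returns $\hat u=b/\|b\|$, where

$$b=\frac1{\sqrt{md}}\sum_{i\in\text{batch}}a_i\,\Pi g_i,\qquad a_i=t(y_i)\prod_{j=1}^k\langle g_i,\hat u_j\rangle.$$

Here $\Pi$ projects orthogonally to all vectors returned earlier. The returned vectors are orthonormal, and the total cost is $O(nd)$.

Let $\Omega=W/\sqrt d$. Suppose that the subtree at a node has $s$ nodes and output $u\in\mathbb R^p$. We show by induction that

$$\Omega\hat u=(m/d)^{s/2}\,(u+o_{\mathbb P}(1)).\tag{12}$$

Condition on $W$ and the earlier batches. We have $\Gamma=\Omega\Omega^\top\to I$, and the induction hypothesis gives $\Omega\Pi\Omega^\top\to I$. Gaussian integration by parts along orthogonal directions yields

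$$\mathbb E[\Omega b]=\sqrt{m/d}\ \Omega\Pi\Omega^\top A^\Gamma[\Omega\hat u_1,\dots,\Omega\hat u_k].$$

Here $A^\Gamma$ is the derivative of order $k+1$, at $\mu=0$, of $\mathbb E\,t(y)$ under $z\sim\mathcal N(\mu,\Gamma)$. As $\Gamma\to I$, it converges to the label tensor of the node. Each coordinate of $\Omega b$ has variance $O(1/d)=o((m/d)^s)$. So (12) holds with $b$ in place of $\hat u$.

It remains to show that $\|b\|\to1$. The component of $b$ in $\operatorname{ran}(\Pi\Omega^\top)$ tends to zero, because $\Omega b$ does. The remaining component is orthogonal to the rows of $W$ and to the earlier vectors. Given the $a_i$, it is an isotropic Gaussian in dimension $d-O(1)$, with variance $\sum_ia_i^2/(md)$ per coordinate.

The covariance of $(\Omega g_i,\langle g_i,\hat u_1\rangle,\dots,\langle g_i,\hat u_k\rangle)$ tends to the identity, so $\mathbb E\,a_i^2\to1$. The $a_i$ have bounded fourth moments and $m\to\infty$. Hence $\|b\|\to1$ in probability. At the root, (12) gives (ii). ∎

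### B.3 Proof of Theorem 3.3

For a binary label, every label tensor of order $k\ge1$ is a multiple of $A_k=\mathbb E[1_{Y=1}\mathrm{He}_k(Z)]$. Up to scale, each rooted tree $\tau$ therefore has a single output $u_\tau$. This gives $w_j\ge|\tau_j|$.

Equality holds when $\det(u_{\tau_1},\dots,u_{\tau_p})\ne0$. This determinant is a polynomial in the $A_k$, and we must show that it is not identically zero.

Index the coordinates of $\mathbb R^p$ by $\tau_1,\dots,\tau_p$. Call the subtrees at the children of a root its *branches*. The branches of a listed tree are also listed. Let $A_{k+1}$ have entry $1$ at every rearrangement of a tuple made of a listed tree and its $k$ branches, and entry $0$ elsewhere.

If the entry at $(a,b_1,\dots,b_k)$ is nonzero, then either $a$ has branches $b_1,\dots,b_k$, or $a$ is a branch of some $b_j$. In the first case $|a|=1+\sum_j|b_j|$, and in the second $|a|$ is smaller. By induction on size,

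$$u_\tau\in e_\tau+\operatorname{span}\{e_a:|a|<|\tau|\}.$$

For these tensors the determinant equals $1$. ∎

### B.4 Proof of Theorem 4.1 and Corollary 4.3

*The critical subspace.* The orthogonal projection onto $\mathcal K$ is $\mathcal P=\lim_{t\to\infty}e^{t(\alpha_c\mathcal F_1-1)}$. It therefore preserves positivity and invariance. Put $K=\mathcal PI$. For $A\in\mathcal K$ we have $\pm A\preceq\|A\|K$. Hence $K\in\mathcal C$ and $\operatorname{ran}K=E_c$.

For $v\perp E_c$, we have $\mathbb E\|K^{1/2}Gv\|^2=v^\top Kv/\alpha_c=0$. So $E_c$ is almost surely invariant under $G$. Choose $\gamma\in(0,1)$ such that $\alpha_c\mathcal F_1\le1-\gamma$ on $\mathcal K^\perp$.

*Lower bound.* The matrix $\mathbb E[GKGKG]$ has range in $E_c$. So (8) gives $\alpha\mathcal J(sK)\succeq s(1+\epsilon-Cs)K$ for small $s$. By monotonicity, if $M^t\succeq sK$ and $s\le c\epsilon$, then $M^{t+1}\succeq s(1+\epsilon/2)K$. Since $M^1\succ0$ for every $\lambda>0$, we conclude that

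$$M_\alpha\succeq c\,\epsilon K.\tag{13}$$

*Upper bound.* For $M\succeq0$, put $r=\|M\|$, $M_\perp=M-\mathcal PM$, and

$$\Delta(M)=\big\langle M,\ \alpha\mathcal J(M)-M(I-M)^{-1}\big\rangle.$$

By (7),

$$\Delta(M)=\alpha\langle M,\mathcal F_1(M)\rangle-r^2-\alpha_c\kappa(M)+O(\epsilon r^3+r^{7/2}).\tag{14}$$

The first two terms sum to at most $\epsilon r^2-\gamma\|M_\perp\|^2$.

Suppose that $\kappa>0$ on $\mathcal C$. By compactness and homogeneity, there are $c_1,C_1>0$ such that

$$\alpha_c\kappa(M)+C_1r\|M_\perp\|^2\ge2c_1r^3\qquad\text{for all invariant }M\succeq0.$$

For such $M$, it follows that $\Delta(M)\le\epsilon r^2-c_1r^3$ when $\epsilon$ is small and $r\le r_0$, for some fixed $r_0>0$. Thus $\Delta\le-\epsilon r^2$ on the annulus $2\epsilon/c_1\le r\le r_0$.

The iterates of (2) are invariant and increasing, so $\Delta(M^t)\ge-\lambda\operatorname{tr}M^t$. For small $\lambda$ they cannot enter the annulus. For small $\epsilon$ they cannot jump over it either, since $\|M^{t+1}\|\le C(\lambda+\|M^t\|)$ near zero. Hence $\|M_\alpha\|\le2\epsilon/c_1$. With (13), this proves the first claim of (i).

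*Small fixed points.* Suppose that $M=M_\alpha$ is small. Projecting (9) onto $\mathcal K^\perp$ and using (7) gives $M_\perp=O(r^2)$. Since $\Delta(M)=0$, equation (14) becomes

$$0=\epsilon\|\mathcal PM\|^2-\alpha_c\kappa(\mathcal PM)+O(\epsilon r^3+r^{7/2}).$$

By (13), $\mathcal PM\in\mathcal C$. If $\mathcal C$ is a ray on which $\kappa>0$, solving this equation gives the formula in (i). If $\kappa<0$ on $\mathcal C$, the right side is positive for all small $r,\epsilon>0$. So $M_\alpha$ cannot tend to zero. Its limit exists by monotonicity, which proves (ii).

*The corollary.* Let $M\in\mathcal C$. Then $\operatorname{tr}M^3/\alpha_c=\mathbb E\operatorname{tr}(M^2GMG)$, and the term in $\zeta_3$ vanishes by assumption. Using $\mathbb E[ZZ^\top\mid Y]=I+G$ and Cauchy–Schwarz,

$$\kappa(M)=\mathbb E\|M^{1/2}GMZ\|^2\ \ge\ \frac{\big(\mathbb E[Z^\top MGMZ]\big)^2}{\mathbb E\|M^{1/2}Z\|^2}.$$

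The denominator is $\operatorname{tr}M$. Since $\mathbb EG=0$, we have $\mathbb E[Z^\top MGMZ]=\langle M,\mathcal F_1(M)\rangle=\|M\|^2/\alpha_c$. This proves the inequality.

For an even channel, $\zeta_k=0$ for all odd $k$. In a tree with nonzero output, every internal node then has an odd number of children. The number of leaves is therefore odd. ∎

### B.5 Proof of Theorem 4.2

Write $M=M_\alpha$, so that $\|M\|=O(\epsilon)$. By (6) and (9), for every $\eta$ and $N$,

$$M=(1\pm\eta)\,\alpha_c\sum_{k=1}^{N}\mathcal F_k(M)\pm C\epsilon^{N+1}.\tag{15}$$

*Lower bound.* We show that the output $u$ of any fixed tree with $s$ leaves satisfies

$$M+C\epsilon^{N+1}I\succeq c\,\epsilon^suu^\top.$$

We may assume $s\le N$. For a single leaf this is (13). Suppose that it holds for the outputs $u_1,\dots,u_k$ of the branches. By (15), monotonicity and multilinearity,

$$M+C\epsilon^{N+1}I\succeq c\,\epsilon^s\,\mathcal F_k(u_1u_1^\top,\dots,u_ku_k^\top).$$

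By (3), the range of the last matrix contains $u$, which completes the induction. Averaging over finitely many trees whose outputs span the ranges of $P_1,\dots,P_N$ gives the lower bound.

*Upper bound.* We prove by induction on $s\ge1$ that

$$M\preceq C\sum_{r<s}\epsilon^rP_r+C\epsilon^sI.\tag{16}$$

The case $s=1$ is Theorem 4.1. Assume (16), and put $\Pi=I-P_s$ and $B=\Pi M\Pi$.

Adding a root with one child does not change the number of leaves. So $P_s$ commutes with $G$ almost surely, and $\Pi\mathcal F_1(M)\Pi=\mathcal F_1(B)$.

For $k\ge2$, insert (16) into $\mathcal F_k$ and expand. A term of total degree at most $s$ in $\epsilon$ involves only projectors $P_{r_j}$ with $\sum_jr_j\le s$. By (3), $\Pi$ annihilates it. So (15) with $N=s$ gives

$$B\preceq(1+\eta)\,\alpha_c\mathcal F_1(B)+C\epsilon^{s+1}I.$$

The matrix $B$ is supported on $E_c^\perp$, so it lies in $\mathcal K^\perp$. Pairing the inequality with $B\succeq0$ yields

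$$\|B\|^2\le(1+\eta)(1-\gamma)\|B\|^2+C\epsilon^{s+1}\|B\|.$$

Taking $\eta=\gamma$, we obtain $\|B\|=O(\epsilon^{s+1})$.

Finally, decompose $\mathbb R^p$ by the projectors $P_1,P_2-P_1,\dots,P_s-P_{s-1},\Pi$. By (16) and the bound on $B$, the diagonal blocks of $M$ are $O(\epsilon),O(\epsilon^2),\dots,O(\epsilon^{s+1})$. A positive semidefinite matrix with $s+1$ blocks is at most $s+1$ times its block diagonal. This gives (16) for $s+1$. ∎

## C Explicit results for the examples

**Section 3, example 1.** Here $y=s_1\operatorname{sign}(1+z_2)$, so $\zeta_1=aYe_1$ and $G=bY(e_1e_2^\top+e_2e_1^\top)$, with

$$a=\sqrt{2/\pi}\ \mathbb P(|Z_2|<1),\qquad b=\tfrac2\pi e^{-1/2}.$$

Thus $\mathsf M_1=a^2e_1e_1^\top$ and $\mathsf M_2=a^2b^2e_2e_2^\top$.

**Section 3, example 2.** In a smallest tree whose output has an $e_2$ component, all branches output multiples of $e_1$. If the root has $k$ children, it needs $\mathbb E[Y\mathrm{He}_k(Z_1)Z_2]\ne0$, which forces $k\ge w-1$. A root with $w-1$ single-node branches attains this bound.

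**Section 3, example 3.** An entry of $\zeta_k$ is nonzero exactly when, for some $j$, each of $1,\dots,j$ occurs an odd number of times and no other index occurs. A root whose output has an $e_j$ component therefore has distinct branches with components along $e_1,\dots,e_{j-1}$. By induction, its tree has at least $1+\sum_{i<j}2^{i-1}=2^{j-1}$ nodes. Conversely, $\zeta_j[e_1,\dots,e_{j-1}]$ is a nonzero multiple of $e_j$, so $e_j\in U_{2^{j-1}}$.

**Section 4, example 1.** For phase retrieval, $G=Z^2-1$ and $\zeta_3=0$. Hence $\alpha_c=\frac12$ and $\kappa(1)=2+8=10$. For $\operatorname{sign}(z_1z_2)$, we have $G=\frac2\pi Y(e_1e_2^\top+e_2e_1^\top)$ and $\zeta_3=0$. All signed permutations are symmetries, so $\mathcal C$ is the ray of $I$. Here $\alpha_c=\pi^2/4$ and $\kappa(I)=2/\alpha_c$.

**Section 4, example 2.** The link is unchanged when two coordinates change sign. So in a nonzero entry of $\zeta_k$, all $p$ indices occur with the same parity. It follows that $\zeta_1=0$ and that $G$ is diagonal. Its first $p-1$ diagonal entries are equal, and they are not almost surely zero because $\mathbb E[Y(Z_1^2-1)]=2$. Its last entry vanishes, since $|Z_p|$ is independent of $Y$.

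Hence $E_c=e_p^\perp$, and $\zeta_3$ vanishes on $E_c^{\otimes3}$. A node that produces an $e_p$ component from inputs in $E_c$ needs at least $p-1$ children. This number suffices, because $\mathbb E[YZ_1\cdots Z_p]\neq0$. Thus $\nu(e_p)=p-1$.

**Section 4, example 3.** Here $\zeta_k=c_kY$ for $k\ge1$. So $1/\alpha_c=c_2^2$ and $\kappa(1)=c_2^2-c_3^2/2$.
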